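# COPAL Extracts One Principal Component per Iteration on Geometric Spectra, and No Choice of COPA Weights Avoids a Linear Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we prove lower bounds, in exact arithmetic, on the number of iterations that the constrained projection approximation algorithm (COPA) and its limiting case (COPAL) need to find $n$ principal eigenvectors. Suppose that the leading eigenvalues decay geometrically and the initial matrix is Gaussian. With high probability, orthogonal iteration finds all $n$ eigenvectors in $O(\tau)$ steps, where $\tau$ is logarithmic in the dimension for a fixed decay ratio. We show that COPAL settles on the $i$th eigenvector at step $i\pm O(\tau)$. Then we show that, for any prescribed schedule of COPA weights and almost every start, at least $2n-3$ steps are needed when the $n$th eigenvalue is small enough and the later ones vanish. A worst-case bound of $n-1$ steps holds for every Gram-matrix normalization that stays continuous and invertible on linearly dependent weight vectors.

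**Keywords:** Iteration complexity, lower bounds, orthogonal iteration, principal component analysis, projection approximation.

## 1. Introduction

Iterative methods for principal component analysis (PCA) either compute eigenvectors in succession, by deflation, or update all of them together. In the second group, PAST (Yang, 1995) and the natural power method (Hua et al., 1999) find only the principal subspace. The individual eigenvectors can be recovered by treating the two triangles of a Gram matrix differently (Sanger, 1989; Ahn and Oh, 2003; Choi, 2005).

Choi, Ahn and Cichocki (2006) derived a family of such rules from the integrated reconstruction error. Let $C\in\mathbb R^{m\times m}$ be a covariance matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_m\ge0$ and orthonormal eigenvectors $u_1,\dots,u_m$, and let $2\le n\le m$. Their algorithm COPA updates $W_k\in\mathbb R^{m\times n}$ by

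$$W_{k+1}=CW_k\,[M\odot G_k]^{-1},\qquad G_k=W_k^\top CW_k. \tag{1}$$

Here $\odot$ is the entrywise product, and the mask $M$ is determined by positive weights $\alpha_1,\dots,\alpha_n$:

$$M_{ij}=1\ \ (i\le j),\qquad M_{ij}=s_i/s_j\ \ (i>j),\qquad s_i=\alpha_i+\dots+\alpha_n. \tag{2}$$

The limiting case COPAL has $M_{ij}=0$ for $i>j$. These authors present the algorithms as a parallel alternative to deflation, and their experiments show faster convergence as the weights approach the COPAL limit. They analyze the fixed points of COPAL and the convergence of its column space, but give no iteration count for the individual columns.

Guarantees for related simultaneous rules typically treat one component after another (Gemp et al., 2021). In the bound of Liao et al. (2025) for parallel deflation, each component starts to converge some rounds after its predecessor. Such upper bounds do not tell us whether the delay is real. Oracle lower bounds for PCA (Simchowitz et al., 2018) do not settle this either, since they apply equally to orthogonal iteration, which uses the same number of products with $C$ per step as (1). We know of no published lower bound for (1) that grows linearly with $n$ while the relative eigenvalue gaps stay fixed.

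In this paper we show that the delay is real for (1). Our main theorem locates, for a geometric spectrum and a random start, the time at which each column of COPAL finds its eigenvector. The upper and lower bounds agree up to the time scale of orthogonal iteration. Two further theorems show that a linear worst case remains under any prescribed weights, and under any normalization that shares the continuity of (1). All statements concern exact arithmetic.

Two classical ideas enter the proofs. Describing the start by its LU factor follows Wilkinson's analysis of the QR algorithm (Wilkinson, 1965). Splitting a Gram matrix into triangles is the Gauss–Seidel view of orthogonalization (Ruhe, 1983).

## 2. Extraction Time

Let $\theta_i(k)\in[0,\pi/2]$ be the angle between the $i$th column of the $k$th iterate and the line through $u_i$.

**DEFINITION 1 (Extraction time).** *The extraction time $k_i^*$ is the least integer $k^*\ge0$ such that $\theta_i(k)\le\pi/4$ for all $k\ge k^*$.*

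A *Gaussian start* is a matrix $W_0$ with independent standard normal entries. For $\rho,\delta\in(0,1)$ we put

$$\tau=\max\left\{2,\ \left\lceil\frac{\log\big(2m^2/(\delta(1-\rho))\big)}{\log(1/\rho)}\right\rceil\right\}. \tag{3}$$

Our benchmark is orthogonal iteration, whose $k$th iterate is the Gram–Schmidt basis of $C^kW_0$. Suppose that $\lambda_n>0$ and that consecutive eigenvalues among the first $n+1$ have ratio at most $\rho$. From a Gaussian start, with probability at least $1-\delta$, orthogonal iteration satisfies

$$\sin\theta_i(k)\le\rho^{\,k-3\tau}\qquad\text{for all } i\le n \text{ and all } k. \tag{4}$$

This standard estimate is rederived in Appendix A. It gives $k_i^*\le4\tau$ for every $i$.

**THEOREM 1 (Main Theorem).** *Let $\lambda_i=\lambda_1\rho^{i-1}>0$ for $i\le n$, and $\lambda_i\le\rho\lambda_n$ for $i>n$. From a Gaussian start, with probability at least $1-\delta$, COPAL satisfies the following for all $i\le n$ and all $k$.*

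*(a) If $k\ge i+10\tau$, then $\sin\theta_i(k)\le\rho^{\,k-5\tau}$.*

*(b) If $100\tau\le k\le i-100\tau$, then $\cos\theta_i(k)\le\rho^{\,k-28\tau}$.*

*In particular,*

$$i-200\tau\le k_i^*\le i+10\tau,\qquad i=1,\dots,n. \tag{5}$$

*Proof.* See Appendix A.

**Remarks:**

- The theorem describes a front that advances by one column per iteration. Columns behind it are nearly parallel to their eigenvectors, and columns ahead of it are nearly orthogonal to theirs.
- Once the front has passed, (a) has the same form as (4). The delay therefore cannot be detected from the asymptotic rate of convergence.
- The ratio $\rho$ may depend on $n$. The lower bound is informative when $n$ is large compared with $\tau$. The constants have not been optimized.
- Randomness is used only to bound the entries of one LU factor. The conclusions hold for every start that satisfies (8) below.

## 3. Other Weights and Other Updating Rules

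The delay has an algebraic cause that is common to all masks. Suppose that $m=n$ and that $C$ and $W_0$ are invertible. The matrix $\Delta_k=G_k-M\odot G_k$ is strictly lower triangular, and inverting (1) gives

$$W_{k+1}^{-1}=W_k^\top-\Delta_kW_k^{-1}C^{-1}. \tag{6}$$

Thus the inverse iterate is repeatedly multiplied by $C^{-1}$, which magnifies components along small eigenvalues. The factor $\Delta_k$ moves these components down the rows, but possibly by only one row per step.

The next theorem uses (6) to treat all weights, even if they change from step to step.

**THEOREM 2.** *Let $n\ge3$ and fix $\lambda_1>\dots>\lambda_{n-1}>0$. Let $\lambda_n=\eta$ and $\lambda_i=0$ for $i>n$. Fix masks $M_0,M_1,\dots$, each of the form (2) or equal to the COPAL mask, and use $M_k$ at step $k$ of (1). For almost every $W_0$ and every $1\le k\le 2n-4$, each column $w$ of $W_k$ satisfies*

$$\frac{|u_n^\top w|}{\|w\|}=O\big(\eta^{\min\{k,\;2n-3-k\}}\big)\qquad\text{as }\eta\downarrow0 .$$

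*Hence, for small $\eta$, none of the first $2n-4$ updates has a column close to $u_n$.*

*Proof.* See Appendix B.

One may also try to replace the mask by a different normalization. A notable property of (1) is that $M\odot G$ is invertible for every positive semidefinite $G$ with positive diagonal, even a singular one. For COPAL this is immediate. For (2), let $E_l$ be the projection onto the first $l$ coordinates. Then

$$(M\odot G)\,\mathrm{diag}(s_1,\dots,s_n)=\sum_l\alpha_lE_lGE_l .$$

This sum is positive definite, because $x^\top E_lGE_lx=G_{ll}x_l^2>0$ when $x_l$ is the first nonzero entry of $x$. So (1) does not break down when the weight vectors become dependent. This property alone forces a linear number of steps.

**DEFINITION 2 (Regular rule).** *A regular rule is an iteration $W_{k+1}=CW_kF_k$, where $F_k$ is a function of the matrices $W_l^\top CW_l$ and $W_l^\top C^2W_l$, $l\le k$. We require $F_k$ to be continuous, with invertible values, on all tuples of positive semidefinite matrices with positive diagonals.*

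The class contains COPA, COPAL and the constrained natural power iteration (Choi, 2005) with the principal square root. It also contains COPA with positive weights adapted continuously to these Gram matrices. It does not contain PAST or orthogonal iteration.

**THEOREM 3.** *Let $n\ge3$. For every regular rule and all $\rho,\varepsilon,\delta\in(0,1)$, there is a covariance matrix of rank $n$, with $\lambda_{i+1}\le\rho\lambda_i$ for $i<n$, that has the following property. From a Gaussian start, with probability at least $1-\delta$, every column $w$ of $W_1,\dots,W_{n-2}$ satisfies $|u_n^\top w|\le\varepsilon\|w\|$.*

*Proof.* See Appendix C.

*Table I.* Steps needed to extract $u_n$. Consecutive leading eigenvalues have ratio at most $\rho$, and the starts are as in the corresponding statements.

| Algorithm | Spectrum | Steps |
|---|---|---|
| Orthogonal iteration | any | at most $4\tau$ |
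| COPAL | geometric | $n\pm O(\tau)$ |
| COPA, any prescribed weights | rank $n$, small $\lambda_n$ | at least $2n-3$ |
| Any regular rule | depends on the rule | at least $n-1$ |

## 4. Examples

The following examples are consequences of Theorem 1.

### 4.1. Example 1

Take $\rho=1/2$, $m=2n$ and $\delta=1/n$, so that $\tau=\lceil3\log_2n\rceil+4$. Orthogonal iteration extracts all $n$ eigenvectors in $O(\log n)$ steps, while COPAL takes $n\pm O(\log n)$ steps. The numbers of matrix–vector products are $O(n\log n)$ and $(1+o(1))n^2$.

### 4.2. Example 2

Exponentially small eigenvalues are not needed for a slowdown. Fix $\delta$, let $m\le n^2$, and choose $\rho$ so that $\lambda_1/\lambda_n=n^A$, where $A\ge1$ is a constant. Then $\tau=O(1+n/A)$. For large $A$ and $n$, orthogonal iteration takes $O(n/A)$ steps and COPAL takes $(1\pm O(1/A))n$ steps. Thus polynomially conditioned problems already exhibit an arbitrarily large constant factor.

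## 5. Conclusions

We have shown that, on a geometric spectrum and with high probability over a Gaussian start, COPAL extracts the $i$th principal eigenvector at step $i\pm O(\tau)$, although it updates all columns together. No prescribed choice of weights removes the linear dependence on $n$ in the worst case. Within the form of Definition 2, removing it requires giving up continuity or invertibility at singular Gram matrices, as orthogonal iteration does.

Theorems 2 and 3 do not quantify how small the eigenvalues must be. We leave open whether the lower bound of Theorem 1 holds for COPA with fixed positive weights.

## Appendix A: Proof of Main Theorem

In all appendices we work in the eigenbasis of $C$, which preserves the Gaussian distribution. Multiplying $C$ by a positive scalar does not change (1). Replacing $W_k$ by $W_kD$, with $D$ diagonal and invertible, replaces $W_{k+1}$ by $W_{k+1}D^{-1}$. We may therefore rescale columns at any step.

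In this appendix, $x\pm y$ denotes a number within $y$ of $x$.

### A.1. The initial matrix

Put $K=\rho^{-\tau}$. By (3),

$$K\ge\max\{8,\ m,\ \rho^{-2},\ (1-\rho)^{-1}\}. \tag{7}$$

Almost surely $W_0=LR$, with $L\in\mathbb R^{m\times n}$ unit lower trapezoidal and $R$ upper triangular and invertible. Column $j$ of $L$ is $W_0x/(W_0x)_j$, where $x$ is a unit vector supported on the first $j$ coordinates and annihilated by the first $j-1$ rows of $W_0$. The vector $x$ can be chosen to depend only on those rows. Hence each $L_{ij}$ with $i>j$ is a ratio of independent standard normal variables.

The modulus of such a ratio lies outside $[1/K,K]$ with probability at most $2/K$. So with probability at least $1-2m^2/K\ge1-\delta$,

$$K^{-1}\le|L_{ij}|\le K\qquad\text{for all } i>j. \tag{8}$$

We assume (8) from now on.

Let $U_1=[u_1\cdots u_n]$ and $V_k=C^kL\,\mathrm{diag}(\lambda_1^{-k},\dots,\lambda_n^{-k})$. The entries of $V_k-U_1$ have modulus at most $K\rho^k$, so

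$$\|V_k-U_1\|\le\epsilon_k:=K^2\rho^k. \tag{9}$$

This implies (4). If $\epsilon_k>1/2$, the bound (4) is trivial. Otherwise consider the $i$th Gram–Schmidt vector. It is orthogonal to the first $i-1$ columns of $V_k$, so its first $i-1$ coordinates have norm at most $\epsilon_k$. It lies in the span of the first $i$ columns, so its coordinates after the $i$th have norm at most $2\epsilon_k$. Finally, $3\epsilon_k\le\rho^{k-3\tau}$.

### A.2. An expansion over chains

Normalize $C$ so that $\lambda_i=\rho^i$ for $i\le n$. Let $D_k$ be the diagonal part of $G_k$, and write

$$D_k^{-1}G_k=T_k+\Gamma_k,$$

with $T_k$ unit upper triangular and $\Gamma_k$ strictly lower triangular. After rescaling columns, $R$ has unit diagonal and COPAL reads $W_{k+1}=CW_kT_k^{-1}$. Thus

$$W_k=C^kLN_k^{-1},\qquad N_0=R^{-1},\qquad N_{k+1}=T_kN_k .$$

Each $N_k$ is unit upper triangular. Each $G_k$ is positive definite, so the iteration is always defined.

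Put $B_k=L^\top C^{2k+1}L$. Then $G_k=N_k^{-\top}B_kN_k^{-1}$, and

$$N_{k+1}=S_k-\Gamma_kN_k,\qquad S_k:=D_k^{-1}N_k^{-\top}B_k. \tag{10}$$

Repeated substitution gives, for $k\ge l$,

$$N_k(l,i)=\sum_{l=l_0>l_1>\dots>l_t\ge1}(-1)^t\Big[\prod_{a=1}^t\Gamma_{k-a}(l_{a-1},l_a)\Big]S_{k-1-t}(l_t,i). \tag{11}$$

The sum is over all decreasing chains starting at $l$, including the chain with $t=0$.

Let $q_k=\rho^{2k+1}$. For $l\le i$, separating the term $h=i$ gives

$$B_k(l,i)=\sum_{h\ge i}L_{hl}L_{hi}\lambda_h^{2k+1}=q_k^{\,i}\,(L_{il}\pm K^3q_k). \tag{12}$$

Call a pair $(j,k)$ *late* if $1\le j\le n$ and $k\ge j+10\tau$. For a late pair, $q_k\le K^{-20}$. If $(l,k-1)$ is late, then so are all the pairs $(l_a,k-1-a)$ in (11), because $l_a\le l-a$.

### A.3. Columns behind the front

**LEMMA 1.** *For every late pair $(j,k)$ and all $l<j\le i\le n$:*

1. $N_k(l,j)=q_{k-1}^{\,j-l}(L_{jl}\pm K^{-8})$;
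2. $|N_k^{-1}(l,j)|\le(2K^3q_k)^{j-l}$;
3. $G_k(j,j)=q_k^{\,j}(1\pm2K^{-10})$;
4. $|\Gamma_k(j,l)|\le K^{7(j-l)}$;
5. $S_k(j,i)=q_k^{\,i-j}(L_{ij}\pm5K^{-9})$.

*Proof.* We use induction on $j$, treating all late times together. For $j=1$ only items 3 and 5 have content, and the arguments below need no hypothesis. Write $h=j-l$.

*Item 1.* The pair $(l,k-1)$ is late, so items 4 and 5 apply to every factor in the expansion (11) of $N_k(l,j)$. The chain with $t=0$ contributes $q_{k-1}^h(L_{jl}\pm5K^{-9})$.

For $s\ge1$, there are $2^{s-1}$ chains ending at $l-s$. Each has $t\le s$ and contributes at most $2K\cdot K^{7s}\rho^{(2k-1-2s)(h+s)}$ in modulus. Since $h+s\le j-1$,

$$(2k-1-2s)(h+s)=(2k-1)h+s\big(2k-1-2(h+s)\big)\ge(2k-1)h+20\tau s .$$

These chains therefore contribute at most $2Kq_{k-1}^h\sum_{s\ge1}2^{s-1}K^{-13s}\le4K^{-12}q_{k-1}^h$ in total. Item 1 follows from $5K^{-9}+4K^{-12}\le K^{-8}$.

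*Item 2.* Since $q_{k-1}\le Kq_k$, item 1 gives $|N_k(a,b)|\le(K^3q_k)^{b-a}$ for $a<b\le j$. The entry $N_k^{-1}(l,j)$ is a signed sum of $2^{h-1}$ products of such entries, each of modulus at most $(K^3q_k)^h$.

*Items 3 and 4.* Write $q=q_k$ and allow $h=0$. We have

$$G_k(l,j)=\sum_{0\le u<l,\ 0\le v<j}N_k^{-1}(l-u,l)\,B_k(l-u,j-v)\,N_k^{-1}(j-v,j).$$

Put $e=\max\{u,v-h\}\ge0$. Then $u+v+\max\{l-u,j-v\}=j+e$ and $u+v\le h+2e$. By (12) and item 2, the $(u,v)$ term has modulus at most

$$2K\,q^j\,(2K^3)^h\,(4K^6q)^e .$$

There are at most $K^2$ terms.

If $h=0$, the term $u=v=0$ is $q^j(1\pm K^{-17})$. All other terms have $e\ge1$, and their sum has modulus at most $8K^{-11}q^j$. This proves item 3. If $h\ge1$, division by $G_k(j,j)$ gives $|\Gamma_k(j,l)|\le4K^3(2K^3)^h\le K^{7h}$.

*Item 5.* By (10), (12) and item 2,

$$G_k(j,j)S_k(j,i)=\sum_{a\le j}N_k^{-1}(a,j)B_k(a,i)=q^{\,i}(L_{ij}\pm K^{-14}).$$

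Now divide by $G_k(j,j)$ and use item 3. ∎

The $i$th column of $W_k$ is

$$V_kc,\qquad\text{where } c_h=\rho^{kh}N_k^{-1}(h,i). \tag{13}$$

Suppose that $(i,k)$ is late. By item 2, $|\rho^{-ki}c_{i-s}|\le(2K^3\rho^k)^s$, so $\|\rho^{-ki}c-e_i\|\le4K^3\rho^k$. Together with (9), this gives

$$\|\rho^{-ki}V_kc-u_i\|\le9K^3\rho^k\le\rho^{k-5\tau}.$$

This proves part (a) of the theorem.

### A.4. The dominant chain

For the lower bound we must exclude cancellation in (11). The key fact is that the subdiagonal of $\Gamma_k$ is bounded away from zero and almost independent of time. Put

$$\gamma_l=(1-\rho^{-2})L_{l+1,l}.$$

By (7) and (8), $|\gamma_l|\ge(1-\rho^2)|L_{l+1,l}|\ge K^{-2}$.

**LEMMA 2.** *If $(l+1,k)$ is late, then $\Gamma_k(l+1,l)=\gamma_l(1\pm K^{-5})$.*

*Proof.* From $N_{k+1}=T_kN_k$ and item 1 of Lemma 1,

$$T_k(l,l+1)=N_{k+1}(l,l+1)-N_k(l,l+1)=q_k\gamma_l\pm2K^{-8}q_{k-1}.$$

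Since $|q_k\gamma_l|\ge K^{-2}q_{k-1}$, this equals $q_k\gamma_l(1\pm2K^{-6})$. Symmetry of $G_k$ gives

$$\Gamma_k(l+1,l)=T_k(l,l+1)\,G_k(l,l)/G_k(l+1,l+1),$$

and item 3 completes the proof. ∎

Now fix $i$ and $k$ as in part (b), and put

$$j=k-1-10\tau,\qquad d=k-j=10\tau+1,\qquad z=q_d\ge\rho^{22\tau},\qquad \Pi=\prod_{l<j}|\gamma_l| .$$

The pair $(j,k-1)$ is late. We expand $N_k(j,h)$ by (11), for $j\le h\le n$. All factors are covered by Lemmas 1 and 2, whether or not $(h,k)$ is late.

Consider a chain that omits exactly $s$ of the indices $1,\dots,j-1$. There are $\binom{j-1}{s}\le K^s$ such chains.

At most $2s$ of the consecutive pairs $(l+1,l)$, $l<j$, fail to be steps of the chain. In particular, its steps of length greater than one have total length at most $2s$. Apply Lemma 2 to the steps of length one and item 4 to the others. Since $(1+K^{-5})^j\le2$ and each unused $|\gamma_l|$ is at least $K^{-2}$, the product of the $\Gamma$ factors has modulus at most

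$$2\,\Pi\,K^{4s}K^{14s}.$$

The chain has $t=j-1-s$ steps and ends at an index $l_t\le s+1$. Its last factor therefore satisfies

$$|S_{d+s}(l_t,h)|\le2K\rho^{(2d+1+2s)(h-1-s)}\le2K\,z^{h-1}\rho^{\,s(2(h-k)-1)},$$

where we used $d+s\le k-1$. Altogether, the chains that omit $s$ indices contribute at most

$$4K\,\Pi\,z^{h-1}\beta_h^{\,s},\qquad \beta_h:=K^{19}\rho^{\,2(h-k)-1}. \tag{14}$$

There is one chain with $s=0$. By Lemma 2, item 5 and $|L_{h1}|\ge1/K$, its contribution has modulus at least $\Pi z^{h-1}/(2K)$.

If $h\ge k+12\tau$, then $\beta_h\le K^{-4}$, and all other chains together contribute at most $8K^{-3}\Pi z^{h-1}$. Hence

$$\frac{\Pi z^{h-1}}{4K}\le|N_k(j,h)|\le8K\,\Pi z^{h-1}\qquad(h\ge k+12\tau). \tag{15}$$

For every $h\ge j$ we have $\beta_h\le K^{41}$. Summing (14) over $0\le s<j$ gives the cruder bound

$$|N_k(j,h)|\le K^{41k}\,\Pi z^{h-1}\qquad(h\ge j). \tag{16}$$

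### A.5. Columns ahead of the front

Let $c$ be as in (13). The $(j,i)$ entry of $N_kN_k^{-1}$ is zero, so

$$|c_i|\le\sum_{h=j}^{i-1}\omega_h|c_h|,\qquad \omega_h:=\rho^{k(i-h)}\,\frac{|N_k(j,h)|}{|N_k(j,i)|}.$$

If $h\ge k+12\tau$, then (15) gives

$$\omega_h\le32K^2\rho^{(k-22\tau)(i-h)}\le\rho^{k-26\tau}.$$

Otherwise $i-h\ge88\tau$. Since $k\ge100\tau$, we have $88(k-22\tau)\ge68k$. Then (15) and (16) give

$$\omega_h\le4K^{41k+1}K^{-88(k-22\tau)}\le4K^{1-27k}\le\rho^k .$$

There are at most $K$ terms, so $|c_i|\le\rho^{k-27\tau}\|c\|$. By (9),

$$\cos\theta_i(k)\le\frac{|c_i|+\epsilon_k\|c\|}{(1-\epsilon_k)\|c\|}\le4\rho^{k-27\tau}\le\rho^{k-28\tau}.$$

This proves part (b).

The upper bound in (5) follows from (a). The lower bound is trivial for $i<200\tau$. For $i\ge200\tau$ it follows from (b) with $k=i-100\tau$. ∎

## Appendix B: Proof of Theorem 2

Rows after the $n$th do not affect the iteration and vanish for $k\ge1$, so we take $m=n$. Put $p=n-1$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$. A prime denotes a leading $p\times p$ block.

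Write $\Phi_k(C,W)=CW[M_k\odot(W^\top CW)]^{-1}$. By Section 3, this rational map is defined and continuous whenever $C\succeq0$ and no column of $W$ lies in $\ker C$. Its first $p$ columns do not change when the last column of $W$ is rescaled.

### B.1. The limiting recursion

Given $\bar P_0\in\mathbb R^{p\times p}$ and $\bar c_0\in\mathbb R^p$, define

$$\begin{aligned}
\bar\Delta_k&=(\mathbf 1\mathbf 1^\top-M_k')\odot(\bar P_k^\top\Lambda\bar P_k),\\
\bar c_k&=\bar\Delta_{k-1}\cdots\bar\Delta_0\,\bar c_0\quad(k<p),\qquad \bar c_k=e_p\quad(k\ge p),\\
[\bar P_{k+1},\ g_{k+1}]&=\Phi_k\big(\Lambda,[\bar P_k,\ \bar P_k\bar c_k]\big).
\end{aligned}$$

Call $(\bar P_0,\bar c_0)$ *good* if the first entry of $\bar c_0$ is nonzero and, for all $k\le2n$, the matrix $\bar P_k$ is invertible and $\bar\Delta_k$ has no zero on its first subdiagonal. These conditions make entry $k+1$ of $\bar c_k$ nonzero for $k<p$, so each successive step is defined.

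**LEMMA 3.** *Almost every pair is good.*

*Proof.* The conditions say that finitely many rational functions do not vanish. It is therefore enough to find one good pair.

First consider the iteration with only $p$ columns,

$$P_{k+1}^*=\Lambda P_k^*\,[M_k'\odot(P_k^{*\top}\Lambda P_k^*)]^{-1}.$$

The identity is a fixed point. In the linearization there, let $x$ and $y$ be the perturbations of the entries $(l,l+1)$ and $(l+1,l)$. Put $\sigma=\lambda_{l+1}/\lambda_l$ and $b=(M_k)_{l+1,l}\in[0,1)$. The corresponding Gram entry is $\lambda_l(x+\sigma y)$, and the update is

$$(x,y)\mapsto\big(-y,\ \sigma(1-b)y-bx\big).$$

The ratio $\zeta=-y/x$ is mapped to $\sigma(1-b)+b/\zeta$. Hence the region $y>0$, $\sigma\le\zeta<1/\sigma$ is invariant. On this region $x+\sigma y\ne0$.

Perturb the identity by a small multiple of $(x,y)=(-1,1)$ for every $l$. We obtain a start $P_0^*$ whose iterates up to time $2n$ are invertible and have nonzero subdiagonal Gram entries.

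Next, suppose that $W=[P,\ Pe_p]$ and $H=M_k\odot(W^\top\Lambda W)$. The first $p$ rows of $H$ are $[H',\ H'e_p]$. It follows that $\Phi_k(\Lambda,W)=[\Lambda PH'^{-1},\ 0]$. So when $\bar c_k$ is parallel to $e_p$, the matrix $\bar P_k$ is updated by the $p$-column iteration.

Finally, take $\bar P_0=P_0^*$ and $\bar c_0=(\xi^{p-1},\dots,\xi,1)^\top$, and let $\xi\to0$. Suppose that $\bar P_l\to P_l^*$ for $l\le k$. If $k<p$, the product $\bar\Delta_{k-1}\cdots\bar\Delta_0$ vanishes above its $k$th subdiagonal, and its entries on that subdiagonal have nonzero limits. Hence $\xi^{-k}\bar c_k$ tends to a nonzero multiple of $e_p$. If $k\ge p$, then $\bar c_k=e_p$.

In both cases, continuity gives $\bar P_{k+1}\to P_{k+1}^*$. The pair is therefore good for small $\xi\neq0$. ∎

By Lemma 3, we may assume that $W_0$ is invertible and that its first $p$ rows are $[\bar P_0,\ \bar P_0\bar c_0]$ for a good pair. In the first $p$ columns of $W_k$, let $P_k$ be the top $p\times p$ block and $r_k^\top$ the last row.

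### B.2. The first $p-1$ steps

Let $k+1<p$, and let $G$ be the Gram matrix of $[\bar P_k,\ \bar P_k\bar c_k]$ with respect to $\Lambda$. The vector $x=(\bar c_k^\top,-1)^\top$ lies in the kernel of both matrices. Therefore

$$[\bar P_{k+1},\ g_{k+1}]\,(M_k\odot G)x=0,$$

and the first $p$ entries of $(M_k\odot G)x$ are $-\bar c_{k+1}$. Since $\bar P_{k+1}\bar c_{k+1}\ne0$, the vector $g_{k+1}$ is a nonzero multiple of it.

Consequently, at $\eta=0$, no column of $W_0,\dots,W_{p-1}$ lies in $\ker C$. For $k<p$ we thus have $W_k=C^kW_0R_k$, where $R_k$ has an invertible limit as $\eta\downarrow0$. This limit depends only on the first $p$ rows of $W_0$. So, for almost every last row of $W_0$,

$$\text{the first entry of }\eta^{-k}r_k\text{ has a nonzero limit}\qquad(0\le k<p). \tag{17}$$

### B.3. The induction

For $\eta>0$, let $c_k$ consist of the first $p$ entries of $W_k^{-1}e_n$. By (6),

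$$c_{k+1}=r_k-\eta^{-1}\Delta_k'c_k. \tag{18}$$

Put $a_k=\min\{k,\ 2p-1-k\}$. We claim that for $0\le k\le2p-2$, as $\eta\downarrow0$,

$$P_k\to\bar P_k,\qquad r_k=O(\eta^{a_k}),\qquad \eta^{a_k}c_k\to\text{a nonzero multiple of }\bar c_k. \tag{19}$$

This is clear for $k=0$. Assume it up to time $k$. Then $\Delta_l'\to\bar\Delta_l$ for $l\le k$.

By the definition of $c_k$, the last column of $W_k$ can be rescaled to

$$\eta^{a_k}\begin{bmatrix}P_kc_k\\ r_k^\top c_k-1\end{bmatrix}. \tag{20}$$

Its top part tends to a nonzero multiple of $\bar P_k\bar c_k$. With this scaling, the whole last row of $W_k$ is $O(\eta^{a_k})$, and $M_k\odot G_k$ has an invertible limit. Hence $P_{k+1}\to\bar P_{k+1}$ and $r_{k+1}=O(\eta^{a_k+1})$. Since $a_{k+1}\le a_k+1$, the first two claims hold at time $k+1$.

If $k+1<p$, the third claim follows directly from (18). Otherwise put $\nu=k+1$, so that $p\le\nu\le2p-2$. A product of $p$ strictly lower triangular $p\times p$ matrices vanishes, so (18) gives

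$$c_\nu=\sum_{t=0}^{p-1}(-\eta)^{-t}\,\Delta'_{\nu-1}\cdots\Delta'_{\nu-t}\;r_{\nu-t-1}.$$

For $t=p-1$, the matrix product has a single nonzero entry, in position $(p,1)$. This entry is a product of subdiagonal entries and has a nonzero limit. By (17), the term is asymptotic to a nonzero multiple of $\eta^{\nu-2p+1}e_p=\eta^{-a_\nu}e_p$.

For $t<p-1$, the term is $O(\eta^{f})$ with

$$f=a_{\nu-t-1}-t=\min\{\nu-2t-1,\ 2p-\nu\}>\nu-2p+1 .$$

These terms are negligible, which proves (19).

By (19) and (20), for $1\le k\le2p-2=2n-4$, the top part of every rescaled column has a nonzero limit, while its last entry is $O(\eta^{a_k})$. This is the assertion of the theorem. ∎

## Appendix C: Proof of Theorem 3

We choose the eigenvalues in succession, starting with $\lambda_1=1$. Let $C_r=\mathrm{diag}(\lambda_1,\dots,\lambda_r,0,\dots,0)$, and write $W_k=C^kW_0R_k$ with $R_k=F_0\cdots F_{k-1}$.

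Let $\mathcal A_r$ be the event that, for $C=C_r$, the iterates $W_0,\dots,W_{r-1}$ are defined and have no column in $\ker C$. Then $\Pr(\mathcal A_1)=1$. On $\mathcal A_r$, regularity implies that $R_1,\dots,R_r$ are defined, invertible, and continuous in $C\succeq0$ near $C_r$. At $C=C_r$, these matrices and the event $\mathcal A_r$ depend only on the first $r$ rows of $W_0$.

Let $y^\top$ be row $r+1$ of $W_0$. It is Gaussian and independent of the first $r$ rows. So, almost surely on $\mathcal A_r$, no entry of $y^\top R_r$ is zero. By continuity, this remains true at $C=C_{r+1}$ for all sufficiently small $\lambda_{r+1}>0$.

Row $r+1$ of $W_r$ is $\lambda_{r+1}^{\,r}\,y^\top R_r$. Hence almost every start in $\mathcal A_r$ belongs to $\mathcal A_{r+1}$ once $\lambda_{r+1}$ is small enough. By dominated convergence, we can choose $0<\lambda_{r+1}\le\rho\lambda_r$ with

$$\Pr(\mathcal A_r\setminus\mathcal A_{r+1})\le\delta/n .$$

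Doing this for $r=1,\dots,n-2$ gives $\Pr(\mathcal A_{n-1})\ge1-(n-2)\delta/n$.

Now take $C=C_n$ and let $\lambda_n\downarrow0$. On $\mathcal A_{n-1}$, every column of $W_1,\dots,W_{n-2}$ converges to a nonzero vector whose $n$th entry is zero. By dominated convergence again, some $0<\lambda_n\le\rho\lambda_{n-1}$ makes all the required inequalities hold outside a further event of probability $\delta/n$. ∎

## References

Ahn, J. H. and J. H. Oh: 2003, 'A Constrained EM Algorithm for Principal Component Analysis'. *Neural Computation* **15**(1), 57–65.

Choi, S.: 2005, 'On Variations of Power Iteration'. In: *Proc. Int'l Conf. Artificial Neural Networks*, Vol. 2, pp. 145–150.

Choi, S., J.-H. Ahn, and A. Cichocki: 2006, 'Constrained Projection Approximation Algorithms for Principal Component Analysis'. *Neural Processing Letters* **24**, 53–65.

Gemp, I., B. McWilliams, C. Vernade, and T. Graepel: 2021, 'EigenGame: PCA as a Nash Equilibrium'. In: *Proc. Int'l Conf. Learning Representations*.

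Hua, Y., Y. Xiang, T. Chen, K. Abed-Meraim, and Y. Miao: 1999, 'A New Look at the Power Method for Fast Subspace Tracking'. *Digital Signal Processing* **9**, 297–314.

Liao, F., W. Su, and A. Kyrillidis: 2025, 'Provable Model-Parallel Distributed Principal Component Analysis with Parallel Deflation'. arXiv:2502.17615.

Ruhe, A.: 1983, 'Numerical Aspects of Gram–Schmidt Orthogonalization of Vectors'. *Linear Algebra and its Applications* **52/53**, 591–601.

Sanger, T. D.: 1989, 'Optimal Unsupervised Learning in a Single-Layer Linear Feedforward Neural Network'. *Neural Networks* **2**(6), 459–473.

Simchowitz, M., A. El Alaoui, and B. Recht: 2018, 'Tight Query Complexity Lower Bounds for PCA via Finite Sample Deformed Wigner Law'. In: *Proc. ACM Symp. Theory of Computing*.

Wilkinson, J. H.: 1965, *The Algebraic Eigenvalue Problem*. Clarendon Press.

Yang, B.: 1995, 'Projection Approximation Subspace Tracking'. *IEEE Trans. Signal Processing* **43**(1), 95–107.
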